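# Complete Dictionary Learning without Randomness: A Polynomial-Time Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complete dictionary learning asks to factor a rank-$r$ matrix as $M=DB$, where $D$ has $r$ columns (the atoms) and every column of $B$ has at most $k$ non-zero entries. Deterministic conditions for the uniqueness of the factors are known, but they come with exponential-time algorithms, while the efficient algorithms need $B$ to be random. We give a polynomial-time algorithm for the deterministic scenario. Its two hypotheses only count incidences: no two atoms are used together too often, and a hyperplane that contains almost all data points contains most atoms. Neither the supports nor the values of $B$ are random, and no bound is placed on the magnitudes or the conditioning of $D$ and $B$. When atoms and pairs of atoms are used evenly, the algorithm recovers both factors exactly for $k$ up to the order of $(r/\log r)^{1/3}$. Polynomial time was previously known on such instances only for $k=\mathcal O(\log r)$. With no hypothesis on the values, it still lists all but $\mathcal O(k^3)$ rows of $B$ on almost all data points. We also show that raising the exponent $1/3$ above $1/2$ would solve worst-case linear regression with outliers in a range where no efficient method is known.

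## 1 Introduction

Since the work of Olshausen and Field [24], sparse representations in a learned basis have been a standard tool in signal processing and source separation. Their theory has two branches. The deterministic one gives conditions on a particular data set under which the dictionary is unique [2, 11, 18, 21], but finds the dictionary by exhaustive search. The probabilistic one gives efficient algorithms [1, 4, 5, 7, 26, 27], but only for coefficients drawn from a suitable distribution.

Cohen and Gillis [11] showed that, for a complete dictionary, uniqueness follows from counting the data points on the hyperplanes spanned by the atoms. No distribution and no metric quantity enters their conditions. They also observed that the algorithm behind their result is impractical. This paper asks whether hypotheses of the same nature can make the dictionary *computable*.

We prove that they can. Here is a special case (Corollary 2). Suppose that each of the $n$ data points uses exactly $k\ge2$ of the $r$ atoms, that each atom is used $\Theta(nk/r)$ times, and that each pair of atoms is used $\mathcal O(nk^2/r^2)$ times. If $k^3\log r$ is at most a small multiple of $r$, then $D$ and $B$ are computed exactly in deterministic polynomial time. This holds for **every** such zero pattern, **every** choice of values in general position, and **every** dictionary of full column rank. To our knowledge, it is the first exact polynomial-time guarantee for signed coefficients, beyond logarithmic sparsity, that has no stochastic or metric hypothesis.

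Section 2 presents the model, earlier results and two examples. Section 3 contains the main results. Theorem 1 uses the zero pattern alone and finds most rows of $B$. Theorem 2, our main result, applies the same step repeatedly and finds all of them. Both allow additional sources that are not sparse. Theorem 3 limits how far the sparsity level can be raised. Section 4 lists open questions.

## Notations

We write $[n]=\{1,\dots,n\}$, and $e_i$ for the $i$th unit vector. The number of non-zero entries of $x$ is $\|x\|_0$, its Euclidean norm is $\|x\|$, and $|x|$ is taken entrywise. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $M(:,T)$ consists of the columns indexed by $T$. For a vector $w$ and a set $A$, we let $w(A)=\sum_{i\in A}w_i$. The constants in $\mathcal O(\cdot)$ are absolute. The input is rational, and running times are polynomial in its bit size.

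## 2 Model, previous results and examples

Let $r\ge2$ and $q\ge 0$. We consider
$$
M=DB+D_0B_0\in\mathbb Q^{p\times n},\qquad B\in\mathbb R^{r\times n},\quad B_0\in\mathbb R^{q\times n},\quad \operatorname{rank}(M)=r+q, \tag{1}
$$
where every column of $B$ has at most $k$ non-zero entries and $B_0$ is unconstrained. The main case is $q=0$, which is low-rank sparse component analysis (LRSCA) [11]. An LRSCA decomposition is *essentially unique* if it is unique up to permuting and scaling the atoms.

Let $\mathcal C$ be the row space of $M$. It contains the rows of $B$, which we call *sources*. Finding the $j$th source amounts to finding the hyperplane of the column space of $M$ spanned by all the other columns of $[D,D_0]$. When $q=0$, the sources determine $D=MB^T(BB^T)^{-1}$. Let $N_j\subseteq[n]$ be the support of the $j$th source.

**Definition 1.** Let $k,g,G,t$ be positive integers. The pattern of $B$ is a *$(k,g,G,t)$-design* if each column has at most $k$ non-zero entries and
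$$
g\le |N_j|\le G,\qquad |N_j\cap N_l|\le t\quad\text{for all } j\ne l .
$$
The design is *regular* if $g\ge nk/(2r)$, $G\le 2nk/r$ and $t\le 2nk^2/r^2$.

**Definition 2.** The data are *$\Delta$-spread* if every vector of $\mathcal C$ with at most $\Delta$ non-zero entries is a combination of at most $g/(4t)$ sources.

For $q=0$, Definition 2 says that a hyperplane that misses at most $\Delta$ data points misses at most $g/(4t)$ atoms. Both definitions are invariant under changes of basis and under rescaling of the data points. Definition 1 is essentially that of a design matrix [6].

### 2.1 Previous results

Finding the sparsest basis of a subspace is NP-hard; see [19]. The known guarantees are of three kinds.

- **Random coefficients.** Spielman, Wang and Wright [26] handle Bernoulli–subgaussian coefficients with $k=\mathcal O(\sqrt r)$, and Sun, Qu and Wright [27] handle Bernoulli–Gaussian coefficients with $k$ proportional to $r$. The methods of [1, 4, 7] allow overcomplete dictionaries under conditions on the distribution of the coefficients. Awasthi and Vijayaraghavan [5] allow most supports to be arbitrary, but need an incoherent dictionary and independent symmetric values of comparable magnitudes.
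- **Deterministic uniqueness.** The results of [2, 11, 18, 21] come with no efficient algorithm. The criterion of [23] requires the global solution of a non-convex problem.
- **Worst-case algorithms.** Separable factorizations are tractable [3], but they need nonnegativity and data points that use a single atom. Bhaskara and Tai [10] compute approximate factorizations with more atoms and more non-zeros. Hoffman and McCormick [22] find a sparsest basis when the *input* matrix is generic for its own zero pattern, a property that multiplication by $D$ destroys. Finally, RANSAC [16] draws $r-1$ data points and hopes that they avoid some $N_j$. On a regular design this has probability at most $re^{-\Omega(k)}$, so RANSAC is efficient only for $k=\mathcal O(\log r)$.

The theorems of [11] both require a hyperplane spanned by $r-1$ atoms to contain more than $r(r-2)/(r-k)$ data points, any $r-1$ of which are linearly independent. This condition cannot hold in the sparse regime, so a different notion of well-spread data is needed there.

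**Lemma 1.** *If $2\le k<\sqrt{r-1}$, no LRSCA decomposition satisfies this requirement.*

*Proof.* Take $N$ such points. Each lies on at least $r-1-k$ of the other $r-1$ hyperplanes, and each of those contains at most $r-2$ of the points. Hence
$$
N\le\frac{(r-1)(r-2)}{r-1-k}=r+k-2+\frac{k(k-1)}{r-1-k}<r+k-1 .
$$
Thus $N\le r+k-2$, and $(r+k-2)(r-k)=r(r-2)-k(k-2)\le r(r-2)$. ∎

### 2.2 Examples

**Example 1** (supports far from random). In a Steiner system, every pair of atoms is used by exactly one data point. This is a design with $t=1$ and $g=G=(r-1)/(k-1)$. Any two atoms of a support determine its other $k-2$ atoms. Definition 1 places no further condition on triples or larger sets of atoms.

**Example 2** (the values matter). Let $k=2$, with one column for each pair $j<l$. Take this column to be $e_j-e_l$, except that the pair $\{1,2\}$ gets $e_1+e_2$. For $r\ge3$ the matrix $B$ has rank $r$, and the sum of its rows has a single non-zero entry. Adding that sum to the first row gives a distinct decomposition with the same pattern. Exact recovery of all sources therefore needs some hypothesis on the values.

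Now perturb the non-zero values generically, by an arbitrarily small amount. For large $r$ the new instance is covered by Corollary 2. So the instances that we solve can be arbitrarily close to non-identifiable ones.

## 3 Solving LRSCA in polynomial time

In Sections 3.1–3.3, the pattern of $B$ is a $(k,g,G,t)$-design such that
$$
k^2\,t\,G\le c\,g^2, \tag{2}
$$
where $c>0$ is a sufficiently small absolute constant. We put
$$
\sigma=\Big\lfloor\frac g{4k}\Big\rfloor,\qquad \tau=\frac{16k}{g},\qquad \gamma=t\tau,\qquad \theta=\gamma\tau G,\qquad \rho=1+q+\frac{rtk}{g}.
$$
By (2), we have $2/\sigma\le\tau\le1$ and $\gamma k\le\theta\le256c$. Also, $\tau G\ge16k$. For a regular design, (2) holds when $16k^3\le cr$, and $\rho=\mathcal O(q+k^2)$.

The plan is as follows. After we discard a few data points and rescale the others, the sources are nearly orthonormal, except in $\mathcal O(\rho)$ directions that we cannot control. Linear programs then find every source that these directions do not disturb. If no new source appears, the unexplained part of $\mathcal C$ must lie heavily on the supports of the missing sources. We use it to decide which data points to discard next.

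### 3.1 Definitions and properties

The first tools adapt known ideas. Rescaling to radial isotropic position is due to Barthe [8] and Forster [17]. Hardt and Moitra [20] linked it to subspace recovery and matroids, and [12] passes to a subspace when no such rescaling exists. The near-orthogonality of rescaled design matrices comes from [6, 14]. In particular, suppose the supports of vectors $f_j$ meet pairwise in at most $t$ indices. The Cauchy–Schwarz inequality then gives, as in [14],
$$
\sum_{j\ne l}\langle f_j,f_l\rangle^2\le t\sum_i\Big(\sum_j f_{j,i}^2\Big)^2 . \tag{3}
$$

**Definition 3.** A set $T\subseteq[n]$ is *rich* if the columns of $M(:,T)$ include $\sigma$ disjoint bases of their span.

By a theorem of Edmonds [15], if $T$ is not rich then some $T'\subset T$ satisfies
$$
|T\setminus T'|<\sigma\big(\operatorname{rank}M(:,T)-\operatorname{rank}M(:,T')\big).
$$
The matroid union algorithm finds either the bases or such a set in polynomial time [25, Chapter 42]. To *prune* $T$ is to replace it by such a set $T'$ repeatedly, until it is rich.

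**Lemma 2.** *If $T$ is obtained from $[n]$ by pruning steps and by $x$ other deletions of indices, in any order, then $n-|T|\le2x+2g\rho/k$.*

*Proof.* Let $u=n-|T|$. At most $2ku/g$ rows of $B(:,T)$ have fewer than $g/2$ non-zero entries. Let $A$ consist of the other rows. We bound the dimension of the left kernel of $A$ by the method of [14].

Let $\bar A$ denote $A$ with its rows normalized. While some column of $\bar A$ has squared norm above $4k/g$, halve that column of $A$. This multiplies the product of the squared row norms of $A$ by $\prod_j(1-\frac34\bar A_{ji}^2)\le e^{-3k/g}$.

Suppose that column $i$ has been halved $\nu_i$ times, and let $\nu=\sum_i\nu_i$. Row $j$ has a non-zero entry that was halved at most $\frac2g\sum_{i\in N_j\cap T}\nu_i$ times. So the product is at least a fixed positive number times $4^{-2k\nu/g}$. Since $3>2\ln4$, the process stops. At that point (3) gives $\|\bar A\bar A^T-I\|_F^2\le4rtk/g$. Hence $\bar A\bar A^T$ has at most $4rtk/g$ zero eigenvalues.

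The rank of the data has therefore dropped by at most $q+2ku/g+4rtk/g$. Pruning removes at most $\sigma$ indices per unit of rank lost, so $u\le x+qg/(4k)+u/2+rt$. The claim follows. ∎

**Lemma 3.** *If $T$ is rich, one can compute in polynomial time a positive diagonal matrix $W$ such that the orthogonal projector $P$ onto the row space of $M(:,T)W$ satisfies $P_{ii}\le\tau$ for all $i\in T$.*

*Proof.* Let $X$ be an integer matrix whose rows form a basis of the row space of $M(:,T)$. Start from $W=I$, and halve $W_{ii}$ whenever $P_{ii}>\tau$. This multiplies $\det(XW^2X^T)$ by $1-\frac34P_{ii}\le e^{-3/(2\sigma)}$. After $\nu$ steps, one of the $\sigma$ disjoint bases has received at most $\nu/\sigma$ halvings. By the Cauchy–Binet formula the determinant is then at least $4^{-\nu/\sigma}$. Hence $\nu\le9\sigma\ln\det(XX^T)$. ∎

Until the end of Section 3.2, fix such $T$, $W$ and $P$. Vectors are indexed by $T$, and $N_j$ stands for $N_j\cap T$. A source is *alive* if it does not vanish on $T$. For an alive source, let $\beta_j$ be the $j$th row of $B(:,T)W$, normalized to unit length. Let $Y$ be the matrix with rows $\beta_j^T$, and let $E=P-Y^TY$.

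**Lemma 4.** *The following hold.*

1. *The Gram matrix of any $k$ or fewer of the $\beta_j$ has its eigenvalues in $[1/2,2]$.*
2. *$\sum_j\beta_{j,i}^2\le2\tau$ for all $i$.*
3. *If $f$ is supported in $N_j$, then $\sum_{l\ne j}\langle|f|,|\beta_l|\rangle^2\le2\gamma\|f\|^2$.*
4. *$\|E\|_F^2\le32\rho$.*

*Proof.* We have $\beta_{j,i}=\langle\beta_j,Pe_i\rangle$ and $\|Pe_i\|^2\le\tau$. So $\beta_{j,i}^2\le\tau$, and $|\langle\beta_j,\beta_l\rangle|\le\gamma$ for $j\neq l$. Gershgorin's theorem gives claim 1. Applying claim 1 to the sources that are non-zero at $i$ gives claim 2.

By Cauchy–Schwarz, the sum in claim 3 is at most $t\sum_if_i^2\sum_l\beta_{l,i}^2\le2\gamma\|f\|^2$. Taking $f=\beta_j$ yields $\|YY^T-I\|_F^2\le2\gamma r$.

On the span of the $\beta_j$, the eigenvalues of $E$ are among those of $I-YY^T$. The rest of the range of $P$ has dimension at most $q$, and $E$ is the identity there. Thus $\|E\|_F^2\le2\gamma r+q\le32\rho$. ∎

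Split the alive sources into a set $R$ of known ones and a set $J$ of unknown ones. Define the *residual* $K$ and its column weights $w_i$ by
$$
K=P-\sum_{l\in R}\beta_l\beta_l^T=E+\sum_{j\in J}\beta_j\beta_j^T,\qquad w_i=\|Ke_i\|^2 .
$$
Given rational multiples of the known sources, the matrix $K$ is rational and can be computed.

**Lemma 5.** *We have $w_i\le10\tau$ for all $i$, $w(T)\le64\rho+3|J|$, and $w(N_j)\ge1/2$ for all $j\in J$.*

*Proof.* By Lemma 4, $w_i\le2\tau+2\|\sum_{l\in R}\beta_{l,i}\beta_l\|^2\le10\tau$. Also $w(T)=\|K\|_F^2\le2\|E\|_F^2+2|J|(1+2\gamma)$. Finally, for $j\in J$,
$$
\sqrt{w(N_j)}\ge\|K\beta_j\|\ge\beta_j^TK\beta_j=1-\sum_{l\in R}\langle\beta_j,\beta_l\rangle^2\ge1-2\gamma. \qquad∎
$$

### 3.2 Recovering most sources from the pattern alone

Let $\kappa\in[1,20\tau G]$ be a power of two. For each $i$, let $\omega_i$ be the integer power of two such that
$$
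w_i+\kappa/G\le\omega_i^2<4(w_i+\kappa/G).
$$
Put $\|v\|_\omega=\sum_i\omega_i|v_i|$ and $J_\kappa=\{j\in J: w(N_j)\le\kappa\}$. Then
$$
\omega_i^2\le120\tau\quad\text{for all } i,\qquad \sum_{i\in N_j}\omega_i^2\le8\kappa\quad\text{for } j\in J_\kappa. \tag{4}
$$
Since $w(N_j)\le10\tau G$, the largest admissible $\kappa$ has $J_\kappa=J$.

> **Algorithm 1** (candidate sources). *Input:* $P$ and $K$.
>
> For every power of two $\kappa\in[1,20\tau G]$, every $i,i'\in T$, and every $\lambda=\pm2^s$ with $s\in\mathbb Z$ and $1/(12G)\le|\lambda|\le12G$:
>
> 1. Let $u$ be the entrywise median of the three vectors $Ke_i$, $\lambda Ke_{i'}$ and $0$. If $u=0$, skip this choice.
> 2. For each $m\in T$, let $\hat u_m$ be a weighted median of the numbers $P_{ma}/u_a$ with $u_a\ne0$, using the weights $u_a^2$.
> 3. Minimize $\|v\|_\omega$ subject to $Pv=v$ and $\langle\hat u,v\rangle=1$. If this linear program is feasible and the solution found has $\|v\|_0\le G$, list $v$.

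Pairs of data points that share an atom are also used in [1, 4, 26]. Rescaling followed by $\ell_1$ minimization is used in [13] for regression with randomly located errors.

Fix $\epsilon=1/100$. For $j\in J_\kappa$, put $Q^j=P-\beta_j\beta_j^T$ and $\phi_{j,i}=\omega_i+\sqrt\kappa\,|\beta_{j,i}|$. We call $j$ *isolated* if
$$
\sum_{i\in N_j}|Q^j_{mi}|\,\phi_{j,i}\le\epsilon\,\omega_m\qquad\text{for all } m\in T. \tag{5}
$$
This is a weighted relative of Tropp's exact recovery condition [28].

**Lemma 6.** *All but $\mathcal O(\rho\kappa)$ indices of $J_\kappa$ are isolated.*

*Proof.* Suppose that (5) fails for $j$ at $m$. Let $f^0$ have entries $\operatorname{sign}(Q^j_{mi})\phi_{j,i}$ on $N_j$ and zero elsewhere. Put $f_j=f^0-\langle f^0,\beta_j\rangle\beta_j$. This vector is supported in $N_j$ and orthogonal to $\beta_j$. By (4),
$$
\|f_j\|\le\|f^0\|\le4\sqrt\kappa,\qquad |f_{j,i}|\le\omega_i+5\sqrt\kappa\,|\beta_{j,i}|.
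$$
We have $Pf_j=Q^jf^0$ and $PK=K$. So Lemma 4 gives
$$
\epsilon\omega_m<(Pf_j)_m=\langle Ke_m,Pf_j\rangle+\sum_{l\in R}\beta_{l,m}\langle\beta_l,f_j\rangle\le\omega_m\|Pf_j\|+8\sqrt{\gamma\tau\kappa}.
$$
The last term equals $8\sqrt{\theta\kappa/G}$, which is at most $\epsilon\omega_m/2$. Hence $\|Pf_j\|>\epsilon/2$.

Let $a$ be the number of non-isolated indices, and let $F$ have the corresponding rows $f_j^T$. Each column of $F$ has squared norm at most $240k\tau+100\kappa\tau=\mathcal O(\tau^2G)$. By (3), the off-diagonal part $O$ of $FF^T$ satisfies
$$
\|O\|_F^2\le t\cdot\mathcal O(\tau^2G)\cdot16\kappa a=\mathcal O(\theta)\,\kappa a\le\kappa a .
$$

Let $\Pi$ be the projector onto the eigenvectors of $E$ with eigenvalue above $1/2$. Its rank $\nu$ is at most $128\rho$, and $P\preceq2Y^TY+\Pi$. Therefore
$$
\frac{\epsilon^2a}{4}\le\sum_j\|Pf_j\|^2\le2\sum_j\|Yf_j\|^2+\operatorname{tr}(F\Pi F^T).
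$$
By Lemma 4 and $f_j\perp\beta_j$, the first term on the right is at most $64\gamma\kappa a\le1280\theta a\le\epsilon^2a/8$. The trace is at most the sum of the $\nu$ largest eigenvalues of $FF^T\preceq16\kappa I+O$. It is thus at most $16\kappa\nu+\sqrt{\nu\kappa a}$. We obtain $\epsilon^2a/8\le16\kappa\nu+\sqrt{\nu\kappa a}$, so $a=\mathcal O(\kappa\nu)$. ∎

**Lemma 7.** *For all but $\mathcal O(\rho\kappa)$ indices $j\in J_\kappa$, some vector $u$ of step 1 has a multiple within distance $\epsilon$ of $\beta_j$.*

*Proof.* Let $\pi_j$ be the probability distribution that gives mass $\beta_{j,i}^2$ to $i$. It is only a device for averaging. When $\beta_{j,i}\ne0$, write
$$
\frac{Ke_i}{\beta_{j,i}}=\beta_j+z^i+\xi^i,\qquad z^i=\sum_{l\in J\setminus\{j\}}\frac{\beta_{l,i}}{\beta_{j,i}}\beta_l,\qquad\xi^i=\frac{Ee_i}{\beta_{j,i}} .
$$

*The term $\xi^i$.* Let $\delta=\epsilon^2/1152$. Call $i$ *light* if $\beta_{j,i}^2<\omega_i^2/(32\kappa)$, and *noisy* if $\|Ee_i\|^2>\delta\omega_i^2/\kappa$. By (4), the light indices have $\pi_j$-mass at most $1/4$. For a noisy index $i$, claim 1 of Lemma 4 gives
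$$
\sum_{l\in J}\beta_{l,i}^2\le2\|(K-E)e_i\|^2\le4w_i+4\|Ee_i\|^2\le\frac{8\kappa}\delta\|Ee_i\|^2 .
$$
Summing over the noisy indices, we get $\sum_{l\in J}\pi_l(\text{noisy})=\mathcal O(\rho\kappa)$. So $\pi_j(\text{noisy})\le1/4$ for all but $\mathcal O(\rho\kappa)$ indices $j$. Fix such a $j$, and draw $i$ and $i'$ independently from $\pi_j$. With probability at least $1/4$, neither of them is light or noisy. In that event $\|\xi^i\|,\|\xi^{i'}\|\le\epsilon/6$, and $\beta_{j,i}^2,\beta_{j,i'}^2\in[1/(32G),1]$.

*The term $z^i$.* Define
$$
\zeta_m=|z^i_m|+2|z_m^{i'}|\quad (m\in N_j),\qquad \zeta_m=\sqrt{2|z_m^iz_m^{i'}|}\quad (m\notin N_j).
$$
Let $A$ be the submatrix of $Y$ with rows $J\setminus\{j\}$ and columns $N_j$. By Lemma 4,
$$
\mathbb E\sum_{m\in N_j}(z_m^i)^2=\|A^TA\|_F^2\le\|A\|^2\|A\|_F^2\le2\gamma\cdot2\tau G=4\theta .
$$
Next, $\mathbb E|z_m^i|\le\sum_{l\ne j}\langle|\beta_j|,|\beta_l|\rangle|\beta_{l,m}|$, and this sum has at most $k$ non-zero terms. Hence
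$$
\sum_m\big(\mathbb E|z_m^i|\big)^2\le k\sum_{l\ne j}\langle|\beta_j|,|\beta_l|\rangle^2\le2\gamma k\le2\theta .
$$
Using the independence of $i$ and $i'$, we get $\mathbb E\|\zeta\|^2\le40\theta$. So $\|\zeta\|>\epsilon/2$ has probability less than $1/4$.

*Conclusion.* Choose $i,i'$ that are neither light nor noisy and have $\|\zeta\|\le\epsilon/2$. One of the values of $\lambda$ makes $\chi=\lambda\beta_{j,i'}/\beta_{j,i}$ lie in $[1,2)$. For this value,
$$
u/\beta_{j,i}=\operatorname{med}\big(\beta_j+z^i+\xi^i,\ \chi(\beta_j+z^{i'}+\xi^{i'}),\ 0\big).
$$
The median is 1-Lipschitz in each argument. It satisfies $\operatorname{med}(x,\chi x,0)=x$ and $|\operatorname{med}(x,y,0)|\le\sqrt{|xy|}$. Therefore $|u/\beta_{j,i}-\beta_j|\le|\xi^i|+2|\xi^{i'}|+\zeta$ entrywise, and the right-hand side has norm at most $\epsilon$. ∎

**Lemma 8.** *If $j\in J_\kappa$ is isolated and a multiple of $u$ is within distance $\epsilon$ of $\beta_j$, then the linear program of step 3 has a unique solution, which is a multiple of $\beta_j$.*

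*Proof.* Drop the index $j$. Rescaling $u$ only rescales $\hat u$ and the solution, so assume that $\|u-\beta\|\le\epsilon$. Let $I$ be the set of indices $a$ with $u_a\ne0$ and $|u_a-\beta_a|\le|u_a|/10$. Then $I\subseteq N_j$. The total weight $\|u\|^2$ is at least $0.98$, and at most $100\epsilon^2=0.01$ of it lies outside $I$. For $a\in I$,
$$
\Big|\frac{P_{ma}}{u_a}-\beta_m\Big|\le\frac{|\beta_m|}{10}+\Big|\frac{Q_{ma}}{u_a}\Big| .
$$
Since $|u_a|\le\frac{10}9|\beta_a|$ on $I$, (5) gives $\sum_{a\in I}u_a^2|Q_{ma}/u_a|\le\frac{10}9\epsilon\omega_m/\sqrt\kappa$. So the indices of $I$ with $|Q_{ma}/u_a|>4\epsilon\omega_m/\sqrt\kappa$ have weight below $0.28$. The remaining indices of $I$ carry more than half of the total weight. Hence
$$
|\hat u_m-\beta_m|\le\frac{|\beta_m|}{10}+\frac{4\epsilon\,\omega_m}{\sqrt\kappa}\qquad\text{for all } m. \tag{6}
$$
By (4), $\|\beta\|_\omega\le3\sqrt\kappa$. So $b=\langle\hat u,\beta\rangle$ satisfies $b\ge0.9-12\epsilon\ge1/2$.

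A feasible vector has the form $v=x\beta+h$, with $h=Qh$ and $x=(1-\langle\hat u,h\rangle)/b$. By (5),
$$
\sum_{i\in N_j}\phi_i|h_i|\le\sum_m|h_m|\sum_{i\in N_j}|Q_{mi}|\phi_i\le\epsilon\|h\|_\omega .
$$
Together with (6), this gives $|\langle\hat u,h\rangle|=|\langle\hat u-\beta,h\rangle|\le5\epsilon\|h\|_\omega/\sqrt\kappa$. Splitting the norm over $N_j$ and its complement, we get
$$
\|v\|_\omega\ge|x|\,\|\beta\|_\omega+(1-2\epsilon)\|h\|_\omega\ge\|\beta/b\|_\omega+(1-32\epsilon)\|h\|_\omega .
$$
So $\beta/b$ is the unique minimizer. ∎

Lemmas 6–8 combine into the estimate on which both recovery theorems rest.

**Corollary 1.** *There is an absolute constant $C_1\ge1$ such that, for every power of two $\kappa\ge1$, Algorithm 1 lists a non-zero multiple of $\beta_j$ for all but at most $C_1\rho\kappa$ indices $j\in J_\kappa$.*

Values of $\kappa$ above $20\tau G$ are covered because the largest admissible value already has $J_\kappa=J$.

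**Theorem 1.** *Let $M$ satisfy (1), and let the pattern of $B$ be a design satisfying (2). Whatever the non-zero values of $B$ are, one can compute from $M,k,g,G$ in deterministic polynomial time:*

- *a set $T$ with $n-|T|\le2g\rho/k$, and*
- *a list of vectors that contains $B(j,T)$, up to a non-zero factor, for all but $\mathcal O(\rho kG/g)$ indices $j$.*

*Proof.* Prune $[n]$ and apply Lemmas 2 and 3. Run Algorithm 1 with $R=\emptyset$ and undo the scaling $W$. Add the zero vector to the list, to account for the sources that are not alive. Corollary 1, with the largest admissible $\kappa$, gives the bound. ∎

For a regular design with $q=0$, this misses $\mathcal O(k^3)$ sources and a fraction $\mathcal O(k^2/r)$ of the data points.

### 3.3 Recovering all sources

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $M$ satisfy (1). Suppose that the pattern of $B$ is a $(k,g,G,t)$-design with $k^2tG\le cg^2$, and that the data are $\Delta$-spread with*
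$$
\Delta\ge C\,G\Big(1+q+\frac{rtk}{g}\Big)\log r .
$$
*Then Algorithm 2 below computes all rows of $B$, up to order and scaling, in deterministic polynomial time.*

*If $q=0$, these rows form the unique sparsest basis of $\mathcal C$, up to order and scaling. If moreover every column of $B$ has exactly $k$ non-zero entries, the LRSCA decomposition is essentially unique.*

We first show that a source can be computed once its whole support has been discarded. Let $T'$ be rich, and let $\mathcal C'$ be the space of vectors of $\mathcal C$ that vanish on $T'$. Consider the indices $i\in[n]$ for which the form $x\mapsto x_i$ is non-zero on $\mathcal C'$, and group them into classes of proportional forms. Call a class *large* if it has more than $g/2$ elements.

The procedure $\mathrm{Extract}(T')$ takes each large class in turn and computes the subspace of $\mathcal C'$ that vanishes on all the other large classes. If this subspace is a line spanned by a vector with at most $G$ non-zero entries, it outputs that vector.

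**Lemma 9.** *If the data are $\Delta$-spread, $T'$ is rich and $n-|T'|\le\Delta$, then $\mathrm{Extract}(T')$ outputs exactly the sources that vanish on $T'$, up to scaling.*

*Proof.* We have $\mathcal C'=\{B^Th:h\in H\}$ for a subspace $H$ whose elements all satisfy $\|h\|_0\le g/(4t)$. Let $L$ be the union of their supports. A generic element of $H$ has support $L$, so $|L|\le g/(4t)$.

For $l\in L$, at most $g/4$ indices of $N_l$ belong to another $N_{l'}$ with $l'\in L$. Call the others *private*. There are at least $3g/4$ private indices, and their forms are non-zero multiples of $h\mapsto h_l$. So they lie in a single large class $A_l$.

Suppose that source $j$ vanishes on $T'$, so that $e_j\in H$. Evaluating the forms at this source shows that a class that meets $N_j$ is contained in $N_j$. If such a class is large, it contains a private index and so equals $A_j$. Also $A_l\ne A_j$ for $l\ne j$, since $A_l\not\subseteq N_j$. The subspace computed for $A_j$ is therefore spanned by source $j$.

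Conversely, let $x=B^Th$ be an output. Counting private indices gives $\frac34g\|h\|_0\le G$. Let $h_l\ne0$. Since $x$ vanishes on $T'$, each index of $N_l\cap T'$ is shared with another source in the support of $h$. By (2),
$$
|N_l\cap T'|\le\frac{4tG}{3g}<\sigma .
$$
So source $l$ vanishes on one of the $\sigma$ disjoint bases in $T'$, and hence on all of $T'$. By the previous paragraph, the classes $A_l$ with $h_l\ne0$ are distinct. The vector $x$ is non-zero on each of them, but an output is non-zero on at most one large class. Thus $\|h\|_0=1$. ∎

> **Algorithm 2** (all sources). *Input:* $M,r,k,g,G$.
>
> Start with $T=[n]$, no known source, and scores $s_i=0$. Until $r$ sources are known, perform the following round.
>
> 1. Prune $T$. Compute $P$ by Lemma 3, and compute $K$ and $w$ from the known sources that are alive.
> 2. Run Algorithm 1. For $v=0$ and for each listed $v$, prune $T\setminus\operatorname{supp}(v)$ to a set $T'$, leaving $T$ unchanged. Add the outputs of $\mathrm{Extract}(T')$ to the known sources, ignoring multiples of those already known.
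> 3. If no new source was found, call the round *idle*. In that case add $w_i/(10\tau)$ to $s_i$ for every $i\in T$, and delete from $T$ the indices with $s_i\ge1$.

The difficulty is to show that few indices are deleted, although there may be many idle rounds with many missing sources. By Corollary 1, the more sources are missing in an idle round, the more score their supports receive. Each support can absorb only a limited amount.

*Proof of Theorem 2.* We show by induction on the rounds that the known vectors are sources, and that the total score $\sum_is_i$ is at most
$$
x_0=2C_2\,G\rho\,(1+\ln r),
$$
where $C_2$ is an absolute constant fixed below.

Suppose this holds at the start of a round. Then step 3 has deleted at most $x_0$ indices so far. By Lemma 2, every set $T'$ of step 2 satisfies
$$
n-|T'|\le2(x_0+G)+2g\rho/k\le\Delta
$$
if $C$ is large enough. By Lemma 9, step 2 outputs only sources. Its outputs include every source that is not alive, and every source $j$ for which Algorithm 1 lists a multiple of $\beta_j$.

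Suppose that the round is idle. Then all missing sources are alive, so they form the set $J\neq\emptyset$, and none of them was listed. By Corollary 1, $|J_\kappa|\le C_1\rho\kappa$ for every power of two $\kappa\ge1$. We claim that
$$
w(T)\le\frac{C_2\,\rho}{|J|}\sum_{j\in J}w(N_j\cap T). \tag{7}
$$

- If $|J|<2C_1\rho$, then Lemma 5 gives $w(T)=\mathcal O(\rho)$, and each term of the sum is at least $1/2$.
- Otherwise, let $\kappa$ be the largest power of two with $C_1\rho\kappa\le|J|/2$. At least half of the terms exceed $\kappa>|J|/(4C_1\rho)$, while $w(T)=\mathcal O(|J|)$ by Lemma 5.

In both cases (7) holds with a constant $C_2$ that depends only on $C_1$.

The sets $J$ of the idle rounds so far are nested. Number the sources so that each of these sets is an initial segment of $[r]$. Then $1/|J|\le1/j$ for all $j\in J$. Dividing (7) by $10\tau$ and summing over these rounds gives
$$
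\sum_is_i\le C_2\rho\sum_{j=1}^r\frac{s(N_j)}{j}.
$$
By Lemma 5, a score grows by at most $1$ per round, and it stops growing once it reaches $1$. So $s(N_j)\le2G$, and the total score is at most $x_0$. This completes the induction.

An idle round adds at least $1/(20\tau)$ to the total score, which never exceeds $2n$. Hence there are at most $40n$ idle rounds, and at most $r$ other rounds. Each round computes $W$ afresh from $M$ and performs polynomially many matroid, linear algebra and linear programming computations on rationals of polynomial size. The running time is therefore polynomial.

Finally, let $q=0$. Any basis of $\mathcal C$ consists of the rows of $AB$ for an invertible matrix $A$. After permuting the rows, we may assume that $A_{jj}\ne0$ for all $j$. Suppose that row $j$ of $AB$ has at most $|N_j|\le\Delta$ non-zero entries. Then it involves at most $g/(4t)$ sources. If it involved a source other than $j$, counting private indices would give it at least $(|N_j|-g/4)+3g/4>|N_j|$ non-zero entries. So $AB$ has more non-zero entries than $B$ unless $A$ is diagonal. If $B$ has exactly $kn$ non-zero entries, this excludes every other LRSCA decomposition. ∎

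When $q=0$, the parameters $k,g,G$ need not be known. One can try all values, stop each run at the time bound, and keep the sparsest basis found.

The spread condition follows from general position. Say that $B$ is in *general position* if every square submatrix whose non-zero entries contain a perfect matching is nonsingular. This is the matching property of [22]. For each pattern, it holds outside a proper algebraic set of values.

**Corollary 2.** *There is an absolute constant $C'$ with the following property. Let $q=0$, and let $B$ be in general position with exactly $k\ge2$ non-zero entries per column. If its pattern is a $(k,g,G,t)$-design with*
$$
g^3\ge C'\,G\,r\,t^2k\log r,
$$
*then the LRSCA decomposition is essentially unique and is computed in deterministic polynomial time. In particular, this holds if $g\ge nk/(\Lambda r)$, $G\le\Lambda nk/r$, $t\le\Lambda nk^2/r^2$ and $k^3\log r\le r/(C'\Lambda^6)$.*

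*Proof.* Counting the pairs that contain a given atom gives $(k-1)g\le(r-1)t$. So $rt\ge kg/2\ge g$. For large $C'$ this yields (2), as well as $\rho\le2rtk/g$ and $CG\rho\log r+r\le g^2/(5t)$.

Let $h\ne0$ have support $L$. Let $Z$ be the set of indices in $\bigcup_{l\in L}N_l$ at which $B^Th$ vanishes. We claim that $|Z|<|L|$. The matrix $B(L,Z)$ has rank less than $|L|$, so by general position its largest matching has size less than $|L|$. By König's theorem, its non-zero entries are covered by rows $L_1$ and columns $Z_1$ with $|L_1|+|Z_1|<|L|$, and $L_1$ is matched to a set $Z_2\subseteq Z\setminus Z_1$. Then $B(L_1,Z_2)$ is nonsingular, and the restriction of $h$ to $L_1$ lies in its left kernel. Hence $L_1=\emptyset$ and $Z=Z_1$, which proves the claim.

If $|L|>g/(4t)$, choose $a=\lceil g/(4t)\rceil$ sources in $L$. Their supports cover at least $ag-\binom a2t\ge g^2/(5t)$ indices. Thus $\|B^Th\|_0>g^2/(5t)-r\ge CG\rho\log r$, and Theorem 2 applies. ∎

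**Remark 1.** The case $q>0$ is a result on partial identifiability, a direction proposed in [11]. For a regular design and $(n/20)$-spread data, Theorem 2 applies as soon as $k(q+k^2)\log r$ is at most a small multiple of $r$. So the number of dense sources can be of order $r/(k\log r)$.

### 3.4 Tightness of Theorem 2

Call an instance *regular* if $q=0$, its pattern is a regular design, and the data are $(n/20)$-spread. Theorem 2 solves regular instances for $k$ up to the order of $(r/\log r)^{1/3}$. With random coefficients, $k$ may be proportional to $r$ [27]. We now show that the deterministic scenario meets an obstacle much earlier.

*Regression with outlier fraction $\eta$* is the following problem. The input is a matrix $Z\in\mathbb Q^{d\times N}$ with $\|Z^T\zeta\|_0\ge N/2$ for all $\zeta\ne0$, and a vector $y=Z^T\xi+o$ with $\xi\in\mathbb Q^d$ and $\|o\|_0\le\eta N$. The task is to find $\xi$, which is unique if $\eta<1/4$. Sampling methods are efficient for $\eta=\mathcal O(\log d/d)$ [9, 16]. We know of no polynomial-time method for $\eta=d^{-\mu}$ with a fixed $\mu<1$.

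**Theorem 3.** *Let $1/2<\alpha<1$ and $1/\alpha-1<\mu<1$. Suppose that the sources of all regular instances with $k\le r^\alpha$ can be computed in polynomial time. Then regression with outlier fraction $d^{-\mu}$ can be solved in randomized polynomial time.*

*Proof.* We may assume that $d$ is large and $o\ne0$. Since a candidate for $\xi$ can be checked, we may also assume that $\eta=\|o\|_0/N\le d^{-\mu}$ is known. Set
$$
r=\lceil2d/\eta\rceil+1,\qquad k=2d+1,\qquad n=r^6 .
$$
Then $k\le r^\alpha$, and $k/(r\eta)\to1$ as $d\to\infty$. Let $V$ be a $d\times(r-1)$ Vandermonde matrix with distinct integer nodes.

Generate $n$ columns independently, as follows.

1. Draw $a\in[N]$ uniformly, and draw disjoint $d$-subsets $S,S'$ of $[r-1]$ uniformly.
2. Let $x\in\mathbb Q^{r-1}$ be supported in $S\cup S'$. Its entries on $S'$ are independent and uniform in $[100nd]$. Its entries on $S$ are determined by $Vx=Ze_a$.
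3. The column of $M$ is $(x,y_a)$, and the column of $B$ is $b=(x,o_a)$.

The matrix $M$ is computed without knowing $\xi$. Since $y_a=\xi^TVx+o_a$, we have $M=DB$ with $D$ invertible. If $B$ has rank $r$, exactly one source lies outside the span of the first $r-1$ rows of $M$. That source reveals $V^T\xi$, and hence $\xi$. It remains to show that the instance is regular with good probability.

*The pattern.* By Cramer's rule, each entry of $x$ on $S$ is a non-constant affine function of the entries on $S'$. So with probability at least $0.99$, every $x$ has support exactly $S\cup S'$. Each source is selected with probability between $0.95\eta$ and $\eta$, and each pair with probability at most $\eta^2$. By Hoeffding's inequality, with high probability the pattern is then a regular design with
$$
g=\lfloor0.9n\eta\rfloor,\qquad G=\lceil1.1n\eta\rceil,\qquad t=\lceil1.1n\eta^2\rceil,\qquad \frac g{4t}\ge\frac1{5\eta}.
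$$

*The spread condition.* Fix $h=(h',h_r)$ with $\|h\|_0>1/(5\eta)$, so that $\|h'\|_0\ge1/(6\eta)$. We claim that $\Pr[h^Tb\ne0]\ge1/15$. For every $\zeta\in\mathbb R^d$,
$$
h^Tb=\zeta^TZe_a+h_ro_a+(h'-V^T\zeta)^Tx .
$$

Suppose first that $\|h'-V^T\zeta\|_0<1/(6\eta)$ for some $\zeta$. Then $\zeta\ne0$. With probability at least $1/2-\eta-1/6$, the first term is non-zero and the other two vanish.

Otherwise, condition on $a$ and $S$, and choose $\zeta$ so that $h'-V^T\zeta$ vanishes on $S$. This vector has at least $1/(6\eta)$ non-zero entries, so $S'$ meets its support with probability at least $1-e^{-1/13}$. In that event, $h^Tb$ is a non-constant affine function of the entries on $S'$, and it vanishes with probability at most $1/100$. The claim follows.

Complements of hyperplanes of $\mathbb R^r$ form a class of VC dimension at most $r$. By uniform convergence [29], with probability $0.99$ all their empirical frequencies are within $\mathcal O(\sqrt{r\log n/n})$ of their probabilities. Then $\|B^Th\|_0>n/20$ whenever $\|h\|_0>g/(4t)$. For $0<\|h\|_0\le g/(4t)$, private indices show that $B^Th\ne0$. So $B$ has rank $r$ and the instance is regular. ∎

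Theorem 3 is a reduction, not a proof of NP-hardness. Its supports are random, and its difficulty comes from values that depend on the supports. Such dependence is allowed in the deterministic scenario, and Theorem 2 handles it.

## 4 Conclusion and Further Work

We have shown that complete dictionary learning can be solved exactly in polynomial time under hypotheses that only count incidences. A bound on the pairwise overlaps of the supports is enough to find most sources (Theorem 1). Together with a spread condition, or with general position, it gives all of them (Theorem 2 and Corollary 2). Several questions remain.

1. For regular instances, the range between $(r/\log r)^{1/3}$ and $r^{1/2}$ is open. Our analysis pays for $\mathcal O(k^2)$ uncontrolled directions, whereas the reduction of Theorem 3 uses only about $k$ of them.
2. We have not optimized the constants or the degree of the polynomial. It would be useful to know whether the rescaling of Lemma 3 also helps the usual heuristics.
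3. By Example 2, our hypotheses alone allow no uniform tolerance to noise. A stability result would need a quantitative form of Definition 2.
4. The conditions of [11] apply when $k$ is close to $r$ and the overlaps are large. We do not know the complexity of LRSCA under those conditions.
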